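# How Many Guards Is a Quantal Response Model Worth?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Algorithms that optimize a defender's strategy against quantal response (QR) need a model of the attacker's errors as input. This paper asks how many additional security resources can replace that model. We seek one strategy that, against every attacker in a large class, does at least as well as the best $M$-resource strategy designed for that attacker. The class contains logit and probit responses at every noise level, satisficing attackers, and all mixtures of these.

For zero-sum games with a common penalty for failed attacks and no assignment constraints, we determine the worst-case answer to within one resource. A new algorithm, LASAQ, finds such a strategy with $\lceil(1+1/e)M\rceil+1$ resources, and $(1+1/e)M$ resources do not always suffice. In the same games the ordinary minimax strategy has this property with $2M$ resources, and its factor 2 is tight. For logit attackers alone, the best asymptotic factor lies between $5/4$ and $1+1/e$. If any one of the three assumptions on the game is dropped, no constant factor suffices, even for logit attackers. In a general-sum game, one resource deployed with knowledge of the logit parameter can be worth almost one resource per target deployed without it.

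**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence

**General Terms:** Algorithms, Security, Theory

**Keywords:** Security Games, Quantal Response, Resource Augmentation

## 1. INTRODUCTION

A security agency that doubts the rationality of its adversary can fit a behavioral model and optimize against it. The standard choice is the logit quantal response [12], whose parameter $\lambda$ measures how reliably the attacker selects good targets. Yang, Ordóñez and Tambe [18] made this approach practical with the algorithms GOSAQ and PASAQ, the second of which was deployed in the PROTECT system [17]. However, attacks are rare, so both $\lambda$ and the logit form are hard to validate. The agency could instead spend its money on more guards. How many would it need to do as well as if it knew the true model?

Later algorithms handle other response functions [4], nested logit [11] and mixtures of QR attackers [13], and all of them take the model as input. MATCH [14] and monotonic maximin [8] avoid this input by optimizing a worst-case criterion, so they do not promise the optimum for the attacker who actually appears. Rahman et al. [15] test empirically how a logit-optimal strategy fares against other attackers. Two model-free approximation results are closer to our question. Blum et al. [2] show that in zero-sum security games, minimax is optimal up to an additive error against attackers with limited surveillance. Feng et al. [5] study signaling schemes that are approximately optimal for all $\lambda$ in Bayesian persuasion.

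We allow no loss in utility and pay in resources instead. This type of comparison is familiar from Bulow and Klemperer [3] in auctions and from Roughgarden and Tardos [16] in routing. Jalota et al. [7] use it in a security game with best-responding users of known types, where an extra resource compensates for computational hardness. To our knowledge, it has not been used to measure the value of knowing how the attacker responds.

This paper makes four contributions.

- First, we identify two properties shared by many behavioral models. We call responses with these properties *top-sensitive*.
- Second, for zero-sum games without assignment constraints, we give a condition on the budget under which minimax matches the $M$-resource optimum against every top-sensitive attacker. With a common penalty, $2M$ resources meet the condition.
- Third, for those games with a common penalty, we reduce the budget to $\lceil(1+1/e)M\rceil+1$ and prove that this is optimal to within one resource.
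- Fourth, we show that general-sum payoffs, assignment constraints and unequal penalties each rule out a constant factor, even if the attacker is known to be logit with one of two values of $\lambda$.

## 2. PROBLEM STATEMENT

We use the security game of [18], with the notation of Table 1. Without assignment constraints, the coverage vectors available with budget $m$ form the set
$$X(m)=\Big\{x\in[0,1]^n:\ \sum_i x_i\le m\Big\}.$$
For integer $m$, each of them can be implemented by randomizing $m$ resources [10]. An attack on target $i$ gives the two players
$$U_i^d(x_i)=x_iR_i^d+(1-x_i)P_i^d,\qquad u_i=x_iP_i^a+(1-x_i)R_i^a .$$

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $n$ | Number of targets |
| $R_i^d>P_i^d$ | Defender's reward and penalty at target $i$ |
| $R_i^a>P_i^a$ | Attacker's reward and penalty at target $i$ |
| $M,\ x,\ u$ | Budget (a positive integer), coverage and attacker utilities when the model is known |
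| $\hat M,\ \hat x,\ \hat u$ | Budget, coverage and attacker utilities when it is unknown |
| $c$ | $1+1/e$ |
| $z_+$ | $\max(z,0)$ |

A *response* $q$ maps the vector $u$ to a distribution over targets. The logit response has $q_i(u)\propto e^{\lambda u_i}$ with $\lambda\ge0$. The defender's utility is $U_q(x)=\sum_i q_i(u)U_i^d(x_i)$.

**Definition 1.** *A coverage vector $\hat x$ dominates budget $M$ on a class $\mathcal Q$ of responses if $U_q(\hat x)\ge U_q(x)$ for all $q\in\mathcal Q$ and all $x\in X(M)$.*

The benchmark $x$ may be tailored to $q$, while $\hat x$ may not. On the logit class, the benchmarks are the optimal solutions of problem P1 of [18], for all $\lambda$ at once.

### 2.1 Zero-Sum Games

In a zero-sum game $U_i^d=-u_i$, so the defender minimizes the *loss*
$$L_q(u)=\sum_i q_i(u)\,u_i .$$
We measure payoffs from the lowest attacker penalty, so that $u\in[0,\infty)^n$. The game has a *common penalty* if all $P_i^a$ are equal. In that case $u_i=v_i(1-x_i)$, where $v_i=R_i^a>0$ is the *value* of target $i$.

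### 2.2 Top-Sensitive Responses

Simultaneous optimization of many objectives is usually approached through majorization [6], which requires monotone, Schur-convex costs. The logit loss has neither property. Its partial derivatives are $q_i\,(1+\lambda(u_i-L_q(u)))$, so covering an unattractive target can hurt the defender by sending the attacker elsewhere. We therefore make assumptions only about moves that lower the most attractive targets.

**Definition 2.** *A response $q$ is top-sensitive if $L_q$ is symmetric and satisfies the following conditions.*

- **(T1)** *Lowering a largest coordinate of $u$, by any amount, does not increase $L_q$.*
- **(T2)** *If $t\ge 0$, $\min(u_i,t)\le w_i\le t$ for all $i$, and $\sum_i w_i\le\sum_i u_i$, then $L_q(w)\le L_q(u)$.*

In (T2), utilities are cut down to the level $t$, and at most the amount removed is redistributed below that level. If $\max_i u_i\le t$, the hypotheses force $w=u$. So when checking (T2) we may assume $\max_i u_i>t$.

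## 3. COMPARISON METHOD

We first show that the usual models are top-sensitive. We then give a test that compares two strategies against all such models at once.

**Lemma 1.** *Suppose the attacker maximizes $\psi(u_i)+\varepsilon_i$, where:*

- *the $\varepsilon_i$ are i.i.d., with a positive, bounded, continuous density $f$ and a log-concave distribution function $F$;*
- *$\psi$ is continuously differentiable, $\psi'\ge0$, and $z\psi'(z)$ is nondecreasing on $[0,\infty)$.*

*Then the response is top-sensitive.*

PROOF. Symmetry is clear. For (T1), let $t=u_i$ be the largest coordinate and write $t-L_q(u)=\sum_k q_k(u)(t-u_k)$. Hold $t$ fixed and lower $u_i$. Every $q_k$ with $k\ne i$ weakly increases, and the $i$-th term changes from zero to a nonnegative number. Hence the loss does not increase.

For (T2), put
$$h_i(z)=\frac{f(z-\psi(u_i))}{F(z-\psi(u_i))},\qquad \Phi(z)=\prod_k F(z-\psi(u_k)).$$
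Then $q_i=\int\Phi h_i\,dz$. Since $f$ is bounded and continuous, $q$ is continuously differentiable, and $\partial q_k/\partial u_i=-\psi'(u_i)\int\Phi h_ih_k\,dz$ for $k\neq i$. Using $\sum_k q_k=1$, we get
$$\frac{\partial L_q}{\partial u_i}=\int\Phi\,h_i\,B_i\,dz,\qquad B_i=1+\sum_k h_k\,\psi'(u_i)(u_i-u_k).$$

Let $u_a$ be a largest coordinate. Log-concavity of $F$ gives $h_a\ge h_i\ge0$. We also have $\psi'(u_i)(u_i-u_k)\le\psi'(u_a)(u_a-u_k)$. This is immediate if $u_i\le u_k$. Otherwise the left side is the product of $u_i\psi'(u_i)$ and $1-u_k/u_i$, which are both nonnegative and nondecreasing in $u_i$. Thus $B_a\ge\max(B_i,1)$, and
$$\frac{\partial L_q}{\partial u_a}\ \ge\ \max\Big(0,\frac{\partial L_q}{\partial u_i}\Big)\qquad\text{for all } i. \tag{1}$$

Let $C=\sum_i(u_i-t)_+>0$. For $\theta\in[0,1]$, define $\ell(\theta)\in[t,\max_i u_i]$ by $\sum_i(u_i-\ell(\theta))_+=\theta C$. Let coordinate $i$ follow $\min(u_i,\ell(\theta))$ if $u_i>t$, and $(1-\theta)u_i+\theta w_i$ otherwise. This is a piecewise linear path from $u$ to $w$. The falling coordinates are always largest ones, and they fall at total rate $C$. The rising coordinates rise at total rate at most $C$, because $\sum_i w_i\le\sum_i u_i$. By (1), $L_q$ is nonincreasing along the path. □

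Taking $\psi(z)=\lambda z$ with Gumbel or Gaussian noise gives the logit and probit responses. Next, for $\delta\ge0$, the *$\delta$-satisficer* (see, e.g., [15]) chooses uniformly from the acceptable set $S(u)=\{i:u_i\ge\max_k u_k-\delta\}$. The case $\delta=0$ is the rational attacker.

**Lemma 2.** *Every $\delta$-satisficer is top-sensitive.*

PROOF. Symmetry is clear. Let $S=S(u)$ and $\ell=L_q(u)$. Then $\sum_{i\in S}(u_i-\ell)=0$, and $u_i<\ell$ for $i\notin S$. In each case it suffices to show that the new vector $w$ has $\sum_{i\in S(w)}(w_i-\ell)\le0$.

For (T1), let $a$ be the lowered coordinate. All of $S\setminus\{a\}$ remains acceptable, and newly acceptable targets contribute negative terms. Target $a$ contributes at most its former term $u_a-\ell\ge0$, whether or not it remains acceptable.

For (T2), we may assume $\ell<t$, since $L_q(w)\le t$. For $i\in S$ we have $w_i\ge\min(u_i,t)\ge t-\delta$, so $S\subseteq S(w)$. For $i\notin S$ we have $u_i<\ell<t$, so $w_i\ge u_i$. Therefore
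$$\sum_{i\in S(w)}(w_i-\ell)\le\sum_{i\in S}(u_i-\ell)+\sum_{i=1}^n(w_i-u_i)\le0.\qquad\square$$

Definition 2 is preserved under mixtures and pointwise limits of $L_q$. It therefore covers every population of the attackers above, with any number of types.

**Lemma 3.** *Let $\hat u_i\le t$ for all $i$, and let $\pi$ be a permutation of the targets. Set $w_i=\hat u_{\pi(i)}$ if $u_i\le\hat u_{\pi(i)}$, and $w_i=t$ otherwise. If $\sum_i(w_i-u_i)\le0$, then $L_q(\hat u)\le L_q(u)$ for every top-sensitive $q$.*

PROOF. By (T2), $L_q(w)\le L_q(u)$. Now take the coordinates that were set to $t$ and lower them, one at a time, to $\hat u_{\pi(i)}$. Each is a largest coordinate when it is lowered, so (T1) applies. The result is a permutation of $\hat u$. □

## 4. MINIMAX + EXTRA RESOURCES

Consider a zero-sum game without assignment constraints. For a level $t>\max_iP_i^a$, let
$$\hat x_i=\frac{(R_i^a-t)_+}{R_i^a-P_i^a}.$$
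This is the minimax strategy for the budget $\hat M=\sum_i\hat x_i$ [9]. Define
$$\kappa=\frac{t-\min_iP_i^a}{t-\max_iP_i^a},\qquad \xi=\max_i\hat x_i\le1 .$$

**Theorem 1.** *In a zero-sum game without assignment constraints, this minimax strategy dominates budget $M$ on all top-sensitive responses whenever $\hat M\ge(\kappa+\xi)M$. With a common penalty, minimax with $2M$ resources always dominates budget $M$, and no smaller factor works for minimax, even against logit attackers.*

PROOF. Let $x\in X(M)$. Since $\hat u_i=\min(R_i^a,t)$, we have $\min(u_i,t)\le\hat u_i\le t$. By (T2), it suffices to show $\sum_i(\hat u_i-u_i)\le0$.

Put $b=t-\max_iP_i^a$ and $r_i=(R_i^a-t)_+$. Then $R_i^a-P_i^a\le r_i+\kappa b$ and $r_i\ge b\hat x_i$. Hence
$$\begin{aligned}\sum_i(\hat u_i-u_i)&=\sum_i\big((R_i^a-P_i^a)x_i-r_i\big)\le\kappa bM-\sum_ir_i(1-x_i)\\&\le\kappa bM-b\sum_i\hat x_i(1-x_i)\le b\,(\kappa M-\hat M+\xi M)\le0 .\end{aligned}$$
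With a common penalty, $\kappa=1$. If $2M<n$, some level $t>0$ uses exactly $2M$ resources. If $2M\ge n$, full coverage has loss zero.

For tightness, take $M$ targets of value $V$ and $N$ targets of value 1, and fix $M<\hat M<2M$. As $V,N\to\infty$, the minimax level satisfies $t\to1$ and $N(1-t)\to\hat M-M$. Let $x$ fully cover the $M$ valuable targets. Then
$$\sum_i(\hat u_i-u_i)=Mt-N(1-t)\to2M-\hat M>0,$$
and smaller budgets only increase this sum. So minimax is strictly worse at $\lambda=0$, and by continuity at small $\lambda>0$. □

Theorem 1 is strongest when coverage is thin. With a common penalty, if minimax covers no target more than 10% of the time, then 10% more resources are enough to replace the model.

## 5. LASAQ: MINIMAX + A LADDER OF LEVELS

In this section the game is zero-sum, with a common penalty and no assignment constraints. We order the targets so that $v_1\ge\dots\ge v_n$.

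Minimax lowers all valuable targets to one level. Lowering a very valuable target further is cheap, but it pays only if the attacker still considers that target, and we do not know how far below the best target he looks. The Laddered Allocation Strategy Against Quantal response (LASAQ) therefore places the valuable targets at many different depths below the level.

### 5.1 The Algorithm

For a level $t>0$, define
$$\tau_i=\frac t{v_i},\qquad\sigma_i=(1-c\tau_i)_+,\qquad S_j=\sum_{i>j}\sigma_i,\qquad d_k=\min_{0\le j<k}\exp\Big(-\frac{k-j}{S_j}\Big),$$
where the exponential is read as 0 if $S_j=0$. Then set
$$\hat u_k=\min\{v_k,\ t(1-d_k)\},\qquad\hat x_k(t)=1-\frac{\hat u_k}{v_k},\qquad G(t)=\sum_k\hat x_k(t). \tag{2}$$

Let $m$ be the number of targets with $\sigma_i>0$. For $k\le m$ we have $\hat u_k=t(1-d_k)$. For $k>m$ we have $d_k=0$ and $\hat u_k=\min(v_k,t)$. With $G(0)=n$, the function $G$ is continuous on $[0,v_1]$, and $G(v_1)=0$.

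**Algorithm 1: LASAQ**

```
1  Input: values v and benchmark budget M
2  B ← ⌈cM⌉ + 1
3  if B ≥ n then return full coverage
4  (lo, hi) ← (0, v_1)
5  loop
6      t ← (lo + hi)/2
7      if G(t) > B then lo ← t
8      else if G(t) < cM + 1 then hi ← t
9      else return x̂(t)
```

Since $cM$ is irrational, the window $[cM+1,B]$ has positive length. The search keeps $G(lo)$ above this window and $G(hi)$ below it, so it terminates by uniform continuity of $G$. Each iteration takes $O(n^2)$ arithmetic operations and exponentials.

### 5.2 The Guarantee

Lemmas 4 and 5 prepare the proof. The first uses a density proportional to $1/z$, an idea we borrow from the minimax-regret pricing rule of Bergemann and Schlag [1]. Our attacker observes the coverage vector, so random depths would conceal nothing from him. The $d_k$ are deterministic quantiles, and randomness serves only to find the permutation for Lemma 3.

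**Lemma 4.** *(a) For all real $y_1,\dots,y_m\le1$, some permutation $\pi$ of $\{1,\dots,m\}$ satisfies*
$$\sum_{i\le m}d_{\pi(i)}\mathbf 1[d_{\pi(i)}\le y_i]\ \ge\ \sum_{i\le m}\sigma_i\big(y_i-e^{-1/\sigma_i}\big)-1 .$$
*(b)* $\ \sum_{i\le m}\tau_id_i\le\sum_{i\le m}\tau_i\sigma_i\big(1-e^{-1/\sigma_i}\big)$.

PROOF. For $i\le m$, let $Y_i$ have density $\sigma_i/z$ on $[e^{-1/\sigma_i},1]$. For $y\le1$,
$$\mathbb E\big[Y_i\mathbf 1[Y_i\le y]\big]=\sigma_i\big(y-e^{-1/\sigma_i}\big)_+ . \tag{3}$$
The $\sigma_i$ are nonincreasing, so for $s\ge0$,
$$\Lambda(s):=\sum_{i\le m}\Pr(Y_i>e^{-s})=\sum_{i\le m}\min(1,\sigma_is)=\min_{0\le j\le m}(j+sS_j).$$
Thus, for $1\le k\le m$, we have $\Lambda(s)\ge k$ exactly when $e^{-s}\le d_k$. Continuity of $\Lambda$ gives $\sum_i\Pr(Y_i>d_k)=k$.

Put $d_0=1$ and $p_{ik}=\Pr(d_k<Y_i\le d_{k-1})$. Every column of the $m\times m$ matrix $(p_{ik})$ sums to 1. Every row sums to at most 1, and hence to exactly 1. By the Birkhoff–von Neumann theorem, there is a random permutation $\pi$ with $\Pr(\pi(i)=k)=p_{ik}$.

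On the event $d_k<Y_i\le d_{k-1}$,
$$d_k\mathbf 1[d_k\le y_i]\ \ge\ Y_i\mathbf 1[Y_i\le y_i]-(d_{k-1}-d_k).$$
Integrate over this event and sum over $i$ and $k$. The last terms add up to $d_0-d_m\le1$. By (3), inequality (a) holds in expectation over $\pi$, so it holds for some $\pi$.

For (b), the $\tau_i$ are nondecreasing and the $d_i$ are nonincreasing. The rearrangement inequality gives
$$\sum_{i\le m}\tau_id_i\le\mathbb E\sum_{i\le m}\tau_id_{\pi(i)}\le\sum_{i\le m}\tau_i\,\mathbb EY_i .$$
Now apply (3) with $y=1$. □

**Lemma 5.** *If $\sigma=1-c\tau\in(0,1]$, then*
$$\sigma e^{-1/\sigma}+\tau\sigma\big(1-e^{-1/\sigma}\big)\le\frac{1-\tau}e .$$

PROOF. Substituting $\tau=e(1-\sigma)/(e+1)$ turns the claim into
$$(1+e\sigma)\big(1-\sigma e^{1-1/\sigma}\big)\ge e^2\sigma(1-\sigma).$$
The bound $e^z\ge1+z+z^2/2$ at $z=1/\sigma-1\ge0$ gives
$$1-\sigma e^{1-1/\sigma}\ge1-\frac{2\sigma^3}{1+\sigma^2}=\frac{(1-\sigma)(1+\sigma+2\sigma^2)}{1+\sigma^2}.$$
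It therefore suffices to show that $(1+e\sigma)(1+\sigma+2\sigma^2)-e^2\sigma(1+\sigma^2)\ge0$. This polynomial equals
$$\begin{aligned}&1+(1+e-e^2)\sigma+(2+e)\sigma^2+(2e-e^2)\sigma^3\\&\qquad\ge1-3.7\sigma+4.7\sigma^2-1.96\sigma^3\\&\qquad=(1-\sigma)(1-1.4\sigma)^2+\sigma(0.1-0.06\sigma)\ \ge\ 0.\qquad\square\end{aligned}$$

**Theorem 2.** *In every zero-sum game with a common penalty and no assignment constraints, LASAQ uses at most $\lceil(1+1/e)M\rceil+1$ resources and dominates budget $M$ on all top-sensitive responses.*

PROOF. Full coverage has loss zero, so assume that the algorithm returns $\hat x=\hat x(t)$ with $cM+1\le G(t)\le\lceil cM\rceil+1$. Fix $x\in X(M)$ and put $y_i=1-u_i/t\le1$. Take $\pi$ from Lemma 4(a), extend it by the identity on the remaining targets, and define $w$ as in Lemma 3.

*Targets $i>m$.* Here $w_i=\hat u_i$, because $u_i>\hat u_i$ is possible only if $\hat u_i=t$. We have $v_i/t\le c$, and $\hat x_i>0$ only if $v_i/t>1$. Hence
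$$\frac{w_i-u_i}t=\frac{v_i}t(x_i-\hat x_i)\le cx_i-\hat x_i . \tag{4}$$

*Targets $i\le m$.* Here $x_i=1-\tau_i+\tau_iy_i$ and $\hat x_i=1-\tau_i+\tau_id_i$. Since $c\tau_i=1-\sigma_i$,
$$cx_i-\hat x_i=\frac{1-\tau_i}e+(1-\sigma_i)y_i-\tau_id_i . \tag{5}$$
Moreover, $(w_i-u_i)/t=y_i-d_{\pi(i)}\mathbf 1[d_{\pi(i)}\le y_i]$. Applying Lemma 4(a), then (5), then Lemmas 4(b) and 5, we obtain
$$\begin{aligned}\sum_{i\le m}\frac{w_i-u_i}t&\le1+\sum_{i\le m}\Big((1-\sigma_i)y_i+\sigma_ie^{-1/\sigma_i}\Big)\\&=1+\sum_{i\le m}(cx_i-\hat x_i)+\sum_{i\le m}\Big(\sigma_ie^{-1/\sigma_i}+\tau_id_i-\frac{1-\tau_i}e\Big)\\&\le1+\sum_{i\le m}(cx_i-\hat x_i).\end{aligned}$$

Adding (4) over $i>m$ gives $\sum_i(w_i-u_i)/t\le1+cM-G(t)\le0$. Lemma 3 completes the proof. □

The benchmark in Theorem 2 is the exact optimum for each attacker, including probit attackers and arbitrary logit mixtures. LASAQ matches it without evaluating a single choice probability.

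## 6. LOWER BOUNDS

We first show that Theorem 2 is tight. We then remove its three assumptions one at a time.

### 6.1 Zero-Sum Games with a Common Penalty

**Theorem 3.** *Fix $M$ and $\hat M>0$. In each of the following cases, there is a zero-sum game with a common penalty and no assignment constraints in which no $\hat x\in X(\hat M)$ dominates budget $M$ on $\mathcal Q$.*

*(a) $\mathcal Q$ is the class of satisficers and $\hat M<M+M\big(\frac M{M+1}\big)^M$.*

*(b) $\mathcal Q$ is the class of logit responses and $\hat M<5M/4$.*

PROOF. (a) Take $M$ targets of value $V>1$ and $N$ targets of value 1, and suppose that $\hat x\in X(\hat M)$ dominates budget $M$. Let $t=\max_i\hat u_i$. Fully covering the valuable targets holds the rational attacker to utility 1, so $t\le1$. Averaging over the unit targets gives $t\ge1-\hat M/N$. Each valuable target has coverage at least $1-1/V$, so the total coverage $W$ of the unit targets satisfies
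$$W\le\hat M-M+M/V. \tag{6}$$

Call $1-\hat u_i$ the depth of target $i$. The depth of a unit target equals its coverage. Let $y_1\le\dots\le y_M$ be the depths of the valuable targets, and put $y_{M+1}=1$.

Fix $k\le M+1$, let $\delta=y_k-2\hat M/N$, and suppose first that $\delta>0$. The $\delta$-satisficer's set $S=S(\hat u)$ consists of the targets of depth at most $\delta+1-t$, and this threshold lies in $[\delta,y_k)$. Hence $|S|\ge N-W/\delta$, and
$$1-L_q(\hat u)\le\frac{W+\sum_{j<k}y_j}{|S|}.$$
With $M$ resources, the defender can put every valuable target at depth $\delta$ and leave the others uncovered. All targets are then acceptable, so $1-L_q(u)=M\delta/(N+M)$. Domination therefore implies
$$W+\sum_{j<k}y_j\ \ge\ \frac{M(\delta N-W)}{N+M}.$$
This inequality also holds trivially when $\delta\le0$.

The right side is at least $My_k-C/N$, where $C$ depends only on $M$ and $\hat M$. Put $A_k=W+C/N+\sum_{j<k}y_j$. Then $My_k\le A_k$, so $A_{k+1}\le(1+1/M)A_k$. It follows that
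$$M=My_{M+1}\le A_{M+1}\le(1+1/M)^M\,(W+C/N).$$
For large $V$ and $N$, this contradicts (6).

(b) Take $M$ targets of value 2 and $N$ targets of value 1. The minimax level for budget $M$ is $2N/(2N+M)$. Letting $\lambda\to\infty$ shows that a dominating $\hat x$ must hold every target to this level. Its total coverage of the unit targets is thus $W\ge NM/(2N+M)$.

At $\lambda=0$, it must remove as much total utility as full coverage of the valuable targets does. So $2(\hat M-W)+W\ge2M$, which gives $\hat M\ge M+NM/(4N+2M)$. This bound tends to $5M/4$ as $N\to\infty$. □

Since $(M/(M+1))^M>1/e$, Theorems 2 and 3 give the following.

**Corollary 1.** *Consider the least integer budget that suffices to dominate budget $M$ on all top-sensitive responses, in every zero-sum game with a common penalty and no assignment constraints. It equals either $\lceil(1+1/e)M\rceil$ or $\lceil(1+1/e)M\rceil+1$.*

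### 6.2 General-Sum Games

The remaining constructions use a *bait*, a target that the defender wants attacked. She covers it as heavily as she can without driving the attacker away, and the right amount depends on $\lambda$.

**Theorem 4.** *For every $\eta\in(0,1)$ and all sufficiently large $n$, there are a general-sum game and two logit responses on which dominating budget 1 requires more than $(1-\eta)n$ resources. The game has $n$ targets, a common attacker penalty, identical defender payoffs at all targets, and no assignment constraints.*

PROOF. Fix $K>9/\eta$. Let $R_i^d=1$ and $P_i^d=P_i^a=0$, so that the defender's utility is the capture probability $\sum_iq_ix_i$. The bait has $R^a=K$, and the other $N=n-1$ targets have $R^a=1$. Consider two benchmarks that cover only the bait.

- At $\lambda_1=\frac14\ln N$, coverage $1-8/K$ gives the bait logit weight $N^2$, against $N^{5/4}$ for all other targets together. The utility is $1-8/K-o(1)$.
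- At $\lambda_2=2\ln N$, coverage $1-2/K$ gives the bait weight $N^4$, against $N^3$. The utility is $1-2/K-o(1)$.

Suppose that $\hat x$ matches both benchmarks and has average coverage at most $1-9/K$ on the other targets. Their weights decrease with coverage. By Chebyshev's sum inequality, the capture probability conditional on an attack on one of them is at most $1-9/K$.

For large $N$, matching the second benchmark then forces the bait's coverage to be at least $1-3/K$. So at $\lambda_1$ the bait has weight at most $N^{3/4}$, while the other targets have total weight at least $N$. The utility at $\lambda_1$ is thus at most $1-9/K+N^{-1/4}$, which falls short of the first benchmark.

Hence a dominating strategy needs more than $(1-9/K)(n-1)$ resources, and this exceeds $(1-\eta)n$ for large $n$. □

### 6.3 Assignment Constraints and Unequal Penalties

Both remaining cases follow from one lemma. Its proof uses the threshold test for the fractional objective from [18].

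**Lemma 6.** *Consider a zero-sum game with $m$ baits and $\nu m$ other targets, where $\nu\ge1$, and write $u_i=1-g_i$ with $g_i\in[0,1]$. Suppose the benchmark can give all baits any common $g\in[0,1]$ while giving $g_i=0$ to the other targets. Then there is $\gamma(\nu)>0$ such that any strategy matching the benchmark against both logit responses $\lambda=2$ and $\lambda=4$ satisfies*
$$\sum_{i\text{ not a bait}}g_i\ge m\,\gamma(\nu)/4 .$$

PROOF. For $\lambda\in\{2,4\}$, the benchmark can achieve $1-L_q=r_\lambda$, where
$$r_\lambda=\max_{g\in[0,1]}\frac{ge^{-\lambda g}}{e^{-\lambda g}+\nu}\in\Big(0,\frac1{e\lambda}\Big].$$
Let $\varphi_\lambda(g)=(g-r_\lambda)e^{-\lambda g}$. A strategy has $1-L_q\ge r_\lambda$ exactly when $\sum_i\varphi_\lambda(g_i)\ge0$.

By the definition of $r_\lambda$, the maximum of $\varphi_\lambda$ on $[0,1]$ is $\nu r_\lambda$. It is attained only at $r_\lambda+1/\lambda\in[1/\lambda,c/\lambda]$. These intervals are disjoint for $\lambda=2$ and $\lambda=4$. By compactness, there is $\gamma=\gamma(\nu)>0$ with
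$$\varphi_2(g)+\varphi_4(g)\le\nu(r_2+r_4)-\gamma\qquad\text{for all }g\in[0,1].$$
Use this bound at the baits. At the other targets, use $\varphi_\lambda(g)\le g-r_\lambda(1-\lambda g)\le2g-r_\lambda$. Summing gives
$$0\le\sum_i\big(\varphi_2(g_i)+\varphi_4(g_i)\big)\le-m\gamma+4\sum_{i\text{ not a bait}}g_i .\qquad\square$$

With assignment constraints, we read Definition 1 with both $x$ and $\hat x$ restricted to feasible coverage vectors.

**Theorem 5.** *Let $\mathcal Q$ consist of the logit responses with $\lambda=2$ and $\lambda=4$.*

*(a) For every even $n$, there is a zero-sum game with $n$ targets, identical payoffs and assignment constraints in which dominating budget 1 on $\mathcal Q$ requires $\Omega(n)$ resources.*

*(b) For every $n\ge2$, there is a zero-sum game with $n$ targets, two distinct penalties and no assignment constraints in which no coverage vector dominates budget 1 on $\mathcal Q$.*

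PROOF. (a) Give every target value 1, so that $g_i=x_i$, and let half of the targets be baits. Each resource may cover either any subset of the baits or a single other target. By Lemma 6 with $\nu=1$, the other targets need total coverage at least $\gamma(1)n/8$. Each resource contributes at most 1 to this total.

(b) Let all $R_i^a=1$. One bait has $P^a=0$, and the other targets have $P^a=1-\eta$, where $0<\eta<\min\{1,\gamma(n-1)/(4n)\}$. For every coverage vector, the $g_i$ of the other targets sum to at most $\eta(n-1)$. This is less than Lemma 6 requires with $m=1$ and $\nu=n-1$. □

## 7. CONCLUSION

We have measured the value of an attacker model in security resources. In zero-sum games with a common penalty and no assignment constraints, exact knowledge of a top-sensitive attacker is worth $M/e+O(1)$ resources in the worst case, about 37% of a large budget. LASAQ attains this bound from the target values alone, and minimax gives the same guarantee with a doubled budget. With general-sum payoffs, assignment constraints or widely different penalties, knowing which of two logit attackers is present can be worth more than any constant multiple of the budget. In those settings, extra resources cannot in general replace model-based algorithms such as GOSAQ and PASAQ.

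Our matching lower bound uses satisficers. For logit attackers alone, in the games of Theorem 2, we have shown only that the best asymptotic factor lies between $5/4$ and $1+1/e$. Its exact value remains open.

## 8. REFERENCES

[1] D. Bergemann and K. H. Schlag. Pricing without priors. *Journal of the European Economic Association*, 6(2–3):560–569, 2008.

[2] A. Blum, N. Haghtalab, and A. D. Procaccia. Lazy defenders are almost optimal against diligent attackers. In *AAAI*, 2014.

[3] J. Bulow and P. Klemperer. Auctions versus negotiations. *American Economic Review*, 86(1):180–194, 1996.

[4] J. Černý, V. Lisý, B. Bošanský, and B. An. Dinkelbach-type algorithm for computing quantal Stackelberg equilibrium. In *IJCAI*, 2020.

[5] Y. Feng, C.-J. Ho, and W. Tang. Rationality-robust information design: Bayesian persuasion under quantal response. In *SODA*, 2024.

[6] A. Goel and A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica*, 44(4):301–323, 2006.

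[7] D. Jalota, M. Ostrovsky, and M. Pavone. When simple is near optimal in security games. arXiv:2402.11209, 2024.

[8] A. X. Jiang, T. H. Nguyen, M. Tambe, and A. D. Procaccia. Monotonic maximin: A robust Stackelberg solution against boundedly rational followers. In *GameSec*, 2013.

[9] C. Kiekintveld, M. Jain, J. Tsai, J. Pita, F. Ordóñez, and M. Tambe. Computing optimal randomized resource allocations for massive security games. In *AAMAS*, 2009.

[10] D. Korzhyk, V. Conitzer, and R. Parr. Complexity of computing optimal Stackelberg strategies in security resource allocation games. In *AAAI*, 2010.

[11] T. Mai and A. Sinha. Choices are not independent: Stackelberg security games with nested quantal response models. In *AAAI*, 2022.

[12] R. D. McKelvey and T. R. Palfrey. Quantal response equilibria for normal form games. *Games and Economic Behavior*, 10(1):6–38, 1995.

[13] H. G. Pham, T. Mai, T. A. Ta, and M. H. Hà. Beyond homogeneous adversaries: Stackelberg security games with mixed quantal response. In *IJCAI*, 2026.

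[14] J. Pita, R. John, R. Maheswaran, M. Tambe, and S. Kraus. A robust approach to addressing human adversaries in security games. In *ECAI*, 2012.

[15] A. Rahman, M. A. Sayed, A. A. N. Ryen, A. Hemida, C. A. Kamhoua, and C. Kiekintveld. Beyond best response: Quantal Stackelberg deception as insurance against attacker misspecification. arXiv:2608.08865, 2026.

[16] T. Roughgarden and É. Tardos. How bad is selfish routing? *Journal of the ACM*, 49(2):236–259, 2002.

[17] E. Shieh, B. An, R. Yang, M. Tambe, C. Baldwin, J. DiRenzo, B. Maule, and G. Meyer. PROTECT: A deployed game theoretic system to protect the ports of the United States. In *AAMAS*, 2012.

[18] R. Yang, F. Ordóñez, and M. Tambe. Computing optimal strategy against quantal response in security games. In *AAMAS*, 2012.
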